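# Square root cancellation in the diagram formula for Gaussian polynomials

Claude

*Autonomous unpublished manuscript*

*Summary:* The $2M$-th moment of a Gaussian polynomial of order $d$ is a sum over diagrams. By Latała's theorem, in the form given by Major, this sum is at most $(CM)^M$ if the partition norms of the coefficients satisfy $\alpha_s\le M^{-(s-1)/2}$, $1\le s\le d$. We ask how large the sum of the absolute values of the terms can be under the same condition. For every $d\ge3$ the answer is $M^{dM/2}$, up to a factor $C(d)^M$. This is the square root of the number of diagrams. Hence Latała's theorem cannot be proved by estimating the absolute values of the diagrams, and we find exactly how much such a method must lose. For decoupled polynomials we also solve the same problem for the $q$-th powers of the terms, $0<q\le2$, up to a factor $M^{\varepsilon M}$.

## 1. Introduction. Formulation of the main results.

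Let $A=(a(i_1,\dots,i_d))$, $1\le i_j\le n$, be a real array of order $d\ge3$, and let $A(u_1,\dots,u_d)$ be the multilinear form it defines. Given a standard normal vector $G=(g(1),\dots,g(n))$, consider the polynomial
$$
Y(A)=\sum a(i_1,\dots,i_d)\,{:}g(i_1)\cdots g(i_d){:}\,, \tag{1.1}
$$
where the colons denote the Wick product. We call $A$ *decoupled* if it vanishes outside a product of $d$ disjoint sets of indices. Then $Y(A)$ is distributed as $A(G_1,\dots,G_d)$ with independent standard normal vectors $G_j$. This is the polynomial studied by Latała [7] and Major [10].

For a partition $P=\{P_1,\dots,P_s\}$ of $\{1,\dots,d\}$ put
$$
V(P,A)=\sup\sum a(i_1,\dots,i_d)\prod_{r=1}^s v_r(i_j,\ j\in P_r),\qquad \alpha_s=\alpha_s(A)=\max_{|P|=s}V(P,A),
$$
where the supremum is over arrays $v_r$ of Euclidean norm at most 1. We shall use the following result of [7].

**Latała's theorem.** *For every array $A$ of order $d\ge1$ and every $p\ge2$*
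$$
C(d)^{-1}\max_s p^{s/2}\alpha_s\le \big(E|A(G_1,\dots,G_d)|^p\big)^{1/p}\le C(d)\max_s p^{s/2}\alpha_s. \tag{1.2}
$$

In Theorem 1A of [10] the upper bound is put in the following form. If $A$ is decoupled and
$$
\alpha_s\le M^{-(s-1)/2}\quad\text{for all }1\le s\le d, \tag{1.3}
$$
then $EY(A)^{2M}\le C^MM^M$.

This moment also has an explicit expression. Put $m=2M$, and take $m$ *rows*, the $v$-th of which consists of the *legs* $(v,1),\dots,(v,d)$. A *diagram* $\gamma$ is a partition of all legs into pairs, called edges, such that no edge lies in a single row. Place a copy of $A$ in each row, identify the two indices joined by each edge, multiply, and sum over all indices. Denote the result by $F_\gamma(A)$. The diagram formula states that $EY(A)^{2M}=\sum_\gamma F_\gamma(A)$.

We want to know whether condition (1.3) makes the terms of this sum small or makes them cancel. So we study
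$$
S(A,M)=\sum_\gamma|F_\gamma(A)|. \tag{1.4}
$$

The proofs of (1.2) in [7], [8] and [10] work with suprema of Gaussian processes, and the individual terms do not appear in them. The closest earlier result we know is in Major's paper [9]. There the diagrams are estimated one by one, and under condition (1.3) this gives the bound $C^MM^{(d-1)M}$. Schulte and Thäle [11] estimate cumulants in a similar termwise manner. We know of no earlier work that decides where $S(A,M)$ lies between $M^M$ and $M^{(d-1)M}$.

**Theorem 1.** *For every array $A$ of order $d\ge3$ and all $M=1,2,\dots$*
$$
S(A,M)\le\Big(C(d)\,M^{(d-2)/4}\max_{1\le s\le d}M^{s/2}\alpha_s\Big)^{2M}. \tag{1.5}
$$
*If $A$ is decoupled, then*
$$
\sum_\gamma|F_\gamma(A)|\le C(d)^M M^{(d-2)M/2}\sum_\gamma F_\gamma(A). \tag{1.6}
$$

The next result, with $L=M$ and $q=1$, shows that only the constants can be improved in (1.5) and (1.6).

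**Theorem 2.** *Let $d\ge3$ and $0<q\le2$, and let $L\ge M\ge1$ be integers. There is a decoupled array $A$ with $\alpha_s\le L^{-(s-1)/2}$, $1\le s\le d$, such that*
$$
\sum_\gamma|F_\gamma(A)|^q\ge c^MM^{dM}L^{-qdM/2},\qquad c=c(d,q)>0. \tag{1.7}
$$

*Remark 1.* Up to exponential factors there are $M^{dM}$ diagrams. Renumbering the rows does not change $F_\gamma$, and division by $(2M)!$ leaves $M^{(d-2)M}$. The factor in (1.6) is the square root of this number. So the terms can cancel as much as if essentially different diagrams had random signs, but no decoupled array makes them cancel more.

*Remark 2.* If $\alpha_s\le L^{-(s-1)/2}$, then (1.2) gives Gaussian moment bounds up to $M=L$. By Theorem 2, estimates of the numbers $|F_\gamma|$ cannot give them beyond the order $M=L^{d/(2d-2)}$. We do not determine the largest value of $S(A,M)$ when $L$ is much larger than $M$.

For other powers of the terms we prove a slightly less precise result.

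**Theorem 3.** *Let $d\ge3$, $0<q\le2$, $\varepsilon>0$ and $\theta=\max(1,d(2-q)/2)$. If $A$ is decoupled and satisfies (1.3), then*
$$
\sum_\gamma|F_\gamma(A)|^q\le C(d,\varepsilon)^MM^{(\theta+\varepsilon)M}.
$$
*For each $M$ there is such an array for which this sum is at least $c(d,q)^MM^{\theta M}$.*

Thus the Gaussian exponent $\theta=1$ appears exactly when $q\ge2-2/d$.

Theorem 1 will be obtained from the following normalized version.

**Theorem 1A.** *If an array $A$ of order $d\ge3$ satisfies (1.3), then $S(A,M)\le C(d)^MM^{dM/2}$.*

*The deduction of Theorem 1 from Theorem 1A.* The sum $S(A,M)$ is homogeneous of degree $2M$ in $A$. Hence Theorem 1A, applied to $A/\max_sM^{(s-1)/2}\alpha_s$, gives (1.5). Together with the lower bound in (1.2) this gives (1.6). ∎

In Section 2 Theorem 1A is reduced to a result about non-negative diagrams, called the Main inequality. Its analytic ingredient, the Substitution estimate, is prepared in Section 3 and proved in Section 4. Its combinatorial ingredient is in Section 5, and the two are combined in Section 6. Sections 7 and 8 contain the proofs of Theorems 2 and 3.

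The letters $C$ and $c$ denote positive constants that may change from line to line. They depend only on $d$ unless other parameters are indicated. We write $|\cdot|$ for the Euclidean norm of a vector, matrix or array, $\|\cdot\|_{\rm op}$ for the operator norm, and $\|\xi\|_p=(E|\xi|^p)^{1/p}$.

We use the following standard facts about Wick products of real or complex jointly Gaussian centered variables (see [5], Chapters 3 and 4).

- **(W1)** The diagram formula also holds if the rows carry different arrays of different orders.
- **(W2)** An ordinary product is a sum over the partial pairings of its factors. Each term is the product of the covariances of the pairs and the Wick product of the remaining factors.
- **(W3)** If $G=l^{-1/2}(G_1+\dots+G_l)$ with independent standard $G_i$, then $E(G_1\otimes\dots\otimes G_k\mid G)=l^{-k/2}{:}G^{\otimes k}{:}$ for $k\le l$. In the complex case any of the factors may be conjugated on both sides.
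- **(W4)** For a polynomial $P$ and independent real standard normal vectors $G,G'$ we have ${:}P(G){:}=E(P(G+iG')\mid G)$.

## 2. The reduction to a problem about non-negative diagrams.

Define the array $B$ of order $d$, whose indices are pairs, by
$$
b((i_1,k_1),\dots,(i_d,k_d))=a(i_1,\dots,i_d)\,a(k_1,\dots,k_d).
$$
For every diagram, with any number of rows,
$$
F_\gamma(B)=F_\gamma(A)^2\ge0. \tag{2.1}
$$

**Lemma 2.1.** *If $A$ satisfies (1.3), then*
$$
\alpha_1(B)\le1,\qquad \alpha_s(B)\le M^{-s/2}\quad\text{for }2\le s\le d. \tag{2.2}
$$

*The proof of Lemma 2.1.* Clearly $\alpha_1(B)=\alpha_1(A)^2$. It is enough to show that $\alpha_s(B)\le\alpha_2(A)\alpha_s(A)$ for $s\ge2$. Fix a partition with $s$ blocks, and regard $A$ and $B$ as $s$-linear forms. The arguments of $B$ are matrices $H_r$ with $|H_r|\le1$. Take their singular value decompositions
$$
H_r=\sum_k\lambda_r(k)\,u_{r,k}w_{r,k}^T,\qquad \sum_k\lambda_r(k)^2\le1.
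$$
For $k=(k_1,\dots,k_{s-1})$ put $y_k=A(w_{1,k_1},\dots,w_{s-1,k_{s-1}},\cdot)$. By the Schwarz inequality
$$
B(H_1,\dots,H_s)=\sum_k\prod_{r<s}\lambda_r(k_r)\,A(u_{1,k_1},\dots,u_{s-1,k_{s-1}},H_sy_k)\le\alpha_s(A)\Big(\sum_k|H_sy_k|^2\Big)^{1/2}.
$$
Bessel's inequality gives
$$
\sum_k|H_sy_k|^2\le\sum_l\lambda_s(l)^2|A(\cdot,\dots,\cdot,w_{s,l})|^2\le\alpha_2(A)^2. \qquad∎
$$

Relations (1.2) and (2.2) bound $\sum F_\gamma(B)$ only by $C^MM^M$. The Schwarz inequality would then give $C^MM^{(d+1)M/2}$ in Theorem 1A, which is too much. This bound for the whole sum cannot be improved, since the diagrams whose components have two rows already contribute that much when $\alpha_1=1$. But such diagrams are rare, because they have many short cycles. This suggests the following classification.

Regard a diagram as a $d$-regular multigraph whose vertices are the rows. The *cycle rank* of a connected set $U$ of rows is the number of edges inside $U$ minus $(|U|-1)$. Let $\rho(\gamma)$ be the largest possible sum of the cycle ranks of disjoint connected sets, each with at most $M^{1/8}$ rows. Let $\Gamma_r$ be the set of diagrams with $2M$ rows and $\rho(\gamma)=r$, where $0\le r\le dM$.

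**Lemma 2.2.** *The set $\Gamma_r$ has at most $C^MM^{dM-7r/8}$ elements.*

*The proof of Lemma 2.2.* For $\gamma\in\Gamma_r$ choose sets that realize $\rho(\gamma)$, and a spanning tree in each of them. The $dM$ edges are of three types: the tree edges, the $r$ other edges inside the chosen sets, and the rest. Mark one leg of each edge with its type. There are at most $4^{dm}$ markings.

The partner of a marked leg of the first or third type can be chosen in at most $dm$ ways. The tree edges determine the sets, so at most $dM^{1/8}$ choices remain for each marked leg of the second type. Hence $|\Gamma_r|\le4^{dm}(dm)^{dM-r}(dM^{1/8})^r$. ∎

**The Main inequality.** *Let an array $B$ of order $d\ge3$ satisfy (2.2), and let $F_\gamma(B)\ge0$ for all diagrams with any number of rows. Then for all $r$*
$$
\sum_{\gamma\in\Gamma_r}F_\gamma(B)\le C^MM^{7r/8}. \tag{2.3}
$$

*The proof of Theorem 1A with the help of the Main inequality.* By (2.1), Lemmas 2.1 and 2.2 and the Schwarz inequality
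$$
S(A,M)\le\sum_{r=0}^{dM}|\Gamma_r|^{1/2}\Big(\sum_{\gamma\in\Gamma_r}F_\gamma(B)\Big)^{1/2}\le(dM+1)C^MM^{dM/2}. \qquad∎
$$

The idea behind the Main inequality is as follows. In (1.2) the norm $\alpha_1(B)$ costs a factor $M^{1/2}$ for every row, while the other norms cost only constants. We shall cover a diagram by large trees and pay $M^{1/2}$ only at their roots. For this we need a way to attach new rows to a tree that does not involve $\alpha_1(B)$.

## 3. Some estimates about random matrices.

In this section and the next, $B$ satisfies (2.2) and $1\le p\le4dM$.

Let $I$ and $J$ be disjoint subsets of $\{1,\dots,d\}$, with $J\ne\emptyset$. Put independent standard normal vectors, all real or all complex, in the arguments of $B$ outside $I\cup J$. Regard the result as a random matrix $X_{I,J}$ with input indices $I$ and output indices $J$. For $I=\emptyset$ it is a random vector.

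**Lemma 3.1.** *We have $\|X_{\emptyset,J}\|_p\le C$. If $I\ne\emptyset$, then for every fixed vector $\xi$*
$$
\|(X_{I,J}\otimes{\rm Id})\xi\|_p\le CM^{-1}|\xi|, \tag{3.1}
$$
*where ${\rm Id}$ is the identity of any finite dimensional Hilbert space.*

*The proof of Lemma 3.1.* We may assume that $p\ge2$. Write $\xi=\sum_h\xi_h\otimes e_h$ with orthonormal $e_h$. Then $|(X_{I,J}\otimes{\rm Id})\xi|^2=\sum_h|X_{I,J}\xi_h|^2$. By the triangle inequality in $L_{p/2}$ it is therefore enough to consider $X_{I,J}x$ for a unit vector $x$. By separating real and imaginary parts we may assume that all vectors are real.

With a further independent standard normal vector $G$ we have
$$
\sqrt p\,\|X_{I,J}x\|_p\le C\|\langle G,X_{I,J}x\rangle\|_p.
$$
On the right is a decoupled polynomial whose $s$-th partition norm is at most $\alpha_{s+1}(B)$. So (1.2) gives
$$
\|X_{I,J}x\|_p\le C\max_{1\le s<d}p^{(s-1)/2}M^{-(s+1)/2}\le CM^{-1}.
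$$
In the same way $\|X_{\emptyset,J}\|_p\le C\max_sp^{(s-1)/2}\alpha_s(B)\le C$. ∎

Put $X=X_{\{1\},\{2\}}$, and let $X^{(l)}=\cdots XX^*X$ be the alternating product with $l$ factors.

**Lemma 3.2.** *For every $l\ge1$ and every fixed unit vector $x$*
$$
\|X^{(l)}x\|_p\le C(d,l)M^{-l},\qquad \|X^{(l)}\|_p\le C(d,l)M^{1-l}. \tag{3.2}
$$

*The proof of Lemma 3.2.* Each of the $d-2$ Gaussian vectors occurs once in each of the $l$ factors, possibly conjugated. Apply (W2) and then (W3) to each of these vectors. This represents $X^{(l)}$ as a linear combination of conditional expectations, whose number and coefficients depend only on $d$ and $l$. Under each expectation stands a product of the following kind. Some of the arguments $3,\dots,d$ of different factors are paired and summed over. All the others carry independent Gaussian vectors. By Jensen's inequality it suffices to bound such a product.

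For a given factor let $I$ consist of its original input index and the arguments paired with earlier factors. Let $J$ consist of its original output index and the arguments paired with later factors. The product is then a composition of $l$ independent operators distributed as $X_{I,J}\otimes{\rm Id}$, where ${\rm Id}$ acts on the pairs that pass over the factor. We get the first estimate by applying (3.1) $l$ times, always conditionally on the earlier factors.

For the second estimate regard the first factor as a vector $X_{\emptyset,J}$ with $\{1,2\}\subset J$, and let the later factors act identically on its index 1. ∎

The next lemma passes from estimates for a fixed vector to an operator norm. The device of testing an eigenvector against the product vector closest to it is used in a related problem in [6], under the name argmax rounding.

**Lemma 3.3.** *If $H$ is a random Hermitian matrix with finite moments, then for all $k\ge1$*
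$$
\|EH^{\otimes k}\|_{\rm op}\le\sup_{|x|=1}E|Hx|^k.
$$

*The proof of Lemma 3.3.* Let $\psi$ be an eigenvector of the Hermitian matrix $EH^{\otimes k}$, with eigenvalue $\lambda$. Choose unit vectors $x_1,\dots,x_k$ that maximize $|\langle\psi,x_1\otimes\dots\otimes x_k\rangle|$, and let $\mu>0$ be the maximum. Then
$$
|\lambda|\mu=|E\langle\psi,Hx_1\otimes\dots\otimes Hx_k\rangle|\le\mu\,E\prod_{i=1}^k|Hx_i|.
$$
Hölder's inequality completes the proof. ∎

Lemma 3.3 and Lemma 3.2 with $l=2$ yield
$$
\|E(X^*X)^{\otimes k}\|_{\rm op}\le(C/M)^{2k}\quad\text{for }1\le k\le4dM. \tag{3.3}
$$

## 4. The Substitution estimate.

Let $Z$ be a standard complex normal vector, so that $E|Z(i)|^2=1$. For a polynomial $\Psi$ of complex variables put $\|\Psi\|=\|\Psi(Z)\|_2$. For polynomials of several vector variables we use independent copies of $Z$.

Different monomials are orthogonal in this norm. Write $(\cdot,\cdot)$ for the bilinear pairing of arrays. If $\Psi(z)=(\psi,z^{\otimes N})$, then
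$$
\|\Psi\|^2\le N!\,|\psi|^2,\quad\text{with equality for symmetric }\psi. \tag{4.1}
$$

Let $Q_j(z)$ be the vector obtained by putting $z$ in all arguments of $B$ except the $j$-th, and let $Q=Q_1+\dots+Q_d$. Let $D_k\Psi(z)$ be the coefficient of $t^k$ in $\Psi(z+tQ(z))$.

**Substitution estimate.** *If $\Psi$ is homogeneous of degree $N$, $1\le N\le4dM$, then for $0\le k\le N$*
$$
\|D_k\Psi\|\le C^NM^{-k}\|\Psi\|. \tag{4.2}
$$

*The proof of the Substitution estimate.* We first substitute independent vectors. Let $\Phi(w)=(\varphi,w^{\otimes k})$ with symmetric $\varphi$ and $k\le4dM$. We have $B(\cdot,Z_2,\dots,Z_d)=X^TZ_2$, where $X$ depends on $Z_3,\dots,Z_d$. Also $\Phi(X^TZ_2)=(X^{\otimes k}\varphi,Z_2^{\otimes k})$. Hence by (4.1) and (3.3)
$$
E|\Phi(B(\cdot,Z_2,\dots,Z_d))|^2=k!\,E|X^{\otimes k}\varphi|^2\le(C/M)^{2k}\|\Phi\|^2. \tag{4.3}
$$
The same holds if another argument of $B$ is left free, since (2.2) is invariant under permutations of the arguments.

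The polynomial $\Psi(z+w_1+\dots+w_d)$ of $d+1$ vector variables has norm $(d+1)^{N/2}\|\Psi\|$. Let $\Psi_{k_1,\dots,k_d}$ be its part of degree $k_j$ in $w_j$, $1\le j\le d$. By orthogonality the norm of this part is no larger. We have
$$
D_k\Psi(z)=\sum_{k_1+\dots+k_d=k}\Psi_{k_1,\dots,k_d}(z,Q_1(z),\dots,Q_d(z)).
$$
This sum has at most $(N+1)^d\le C^N$ terms, so it is enough to bound one of them.

Replace $w_1,\dots,w_d$ one after another. For $w_j$ substitute the form $B$ with its $j$-th argument free and $d-1$ new vector variables in the other arguments. By (4.3), applied conditionally on the remaining variables, the norm is multiplied altogether by at most $(C/M)^k$.

We now have a polynomial of $\nu=1+d(d-1)$ vector variables. It is homogeneous in each of them, with degrees $n_1,\dots,n_\nu$ whose sum is at most $dN$. Choose its coefficient array $\chi$ symmetric within each group of indices. Its squared norm is then $n_1!\cdots n_\nu!\,|\chi|^2$. Finally, set all variables equal to $z$. By (4.1) the squared norm becomes at most $(n_1+\dots+n_\nu)!\,|\chi|^2$, so it grows by a factor of at most $\nu^{dN}$. ∎

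*Remark.* The bound on $\alpha_1(B)$ was not used for (3.3) or (4.2). This is the essential difference from the Basic estimate of [10], which controls $\|X\|_{\rm op}$ for $d=3$ but depends on $\alpha_1$.

## 5. The existence of good forests.

A *forest* is a set of disjoint pairs of legs that forms a graph without cycles on all the rows, together with a root in each of its trees. A tree may consist of one row. The *height* $h(v)$ of a row $v$ is the number of rows in the longest path that starts at $v$ and leads away from the root.

We shall apply (4.2) once for each height. So we need forests with few trees and small average height. Put $R=\lceil\log_2\log M\rceil$.

**Lemma 5.1.** *Let $M\ge M_0(d)$. Every $\gamma\in\Gamma_r$ contains a forest with the following properties.*

*(a) No other edge of $\gamma$ joins two rows of the same tree.*

*(b) The number of trees is at most $m/\log M+3r/2$.*

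*(c) $\sum_vh(v)\le Cm+(R+2)^4r$.*

*The proof of Lemma 5.1.* Choose $M_0$ so that $d^{(R+2)^2}\le M^{1/8}$ for $M\ge M_0$. For $0\le k\le R$ let $U_k$ be a maximal set of rows whose mutual distances in $\gamma$ exceed $2k$. Then $U_0$ contains all rows, and every row is within distance $2k$ of $U_k$. We claim that
$$
|U_k|\le2^{-k}m+r/2. \tag{5.1}
$$

The balls of radius $k$ around the points of $U_k$ are disjoint and connected, and have at most $M^{1/8}$ rows. So at most $r/2$ of them have cycle rank at least 2. Consider one of the other balls, and let $K_0\subset\dots\subset K_k$ be the balls of radii $0,\dots,k$ with the same center. Each $K_j$ has cycle rank at most 1, so it contains at most $|K_j|$ edges. Hence at least $d|K_j|-|K_j|\ge2|K_j|$ edges meet $K_j$. For $j<k$ they all lie inside $K_{j+1}$, and so $|K_{j+1}|\ge2|K_j|$. Thus $|K_k|\ge2^k$, which proves (5.1).

Next we construct forests on increasing sets of rows $W_R\subset W_{R-1}\subset\dots\subset W_0$, with $U_k\subset W_k$. Start with the set of roots $W_R=U_R$, and put $W_{R+1}=\emptyset$. Suppose that $k<R$ and $W_{k+1}$ has been constructed. For every row outside $W_{k+1}$ fix an edge that leads closer to $W_{k+1}$. Follow these edges from the points of $U_k$ until $W_{k+1}$ is reached, and add all rows and edges met on the way. This defines $W_k$ and a forest on it.

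Each such path has at most $2k+2$ new rows. Hence $|W_k\setminus W_{k+1}|\le(2k+2)|U_k|$. The descendants of a row of $W_k\setminus W_{k+1}$ lie outside $W_{k+1}$, so its height is at most $\sum_{j\le k}(2j+2)=(k+1)(k+2)$. Both bounds hold for $k=R$ too. By (5.1)
$$
\sum_vh(v)\le\sum_{k=0}^R2(k+2)^3(2^{-k}m+r/2)\le Cm+(R+2)^4r.
$$

There are $|U_R|\le m/\log M+r/2$ trees, each with at most $d^{(R+2)^2}\le M^{1/8}$ rows. By the definition of $\rho(\gamma)$, at most $r$ edges violate (a). Consider them one after another. If the ends of such an edge are still in the same tree, delete one forest edge on the path between them. The end of the deleted edge that was farther from the root becomes a new root. This creates at most $r$ new trees and increases no height. ∎

## 6. The proof of the Main inequality.

To a tree or forest $T$ we attach a polynomial $P_T(z)$. Place $B$ in each row, sum over the indices joined by the edges of $T$, and put $z$ in all free legs. The polynomial of a forest is the product of the polynomials of its trees. The polynomial of a single row is $f(z)=B(z,\dots,z)$. Let $|T|$ be the number of rows of $T$, and $h(T)$ the sum of their heights.

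**Lemma 6.1.** *Let $B$ satisfy the conditions of the Main inequality. If $T$ is a tree and $p$ is a positive integer with $p|T|\le4M$, then*
$$
\|P_T(Z)\|_{2p}\le C^{h(T)}M^{1/2}M^{-(|T|-1)}. \tag{6.1}
$$

*The proof of Lemma 6.1.* The operator $D_k$ turns the polynomial of a forest into a sum of such polynomials. The terms correspond to all ways of choosing $k$ free legs and attaching to each of them a new row by one of its $d$ legs.

Let $H$ be the height of the root of $T$, and let $k_l$ be $p$ times the number of rows of height $l$ in $T$. Put
$$
\Psi=D_{k_1}D_{k_2}\cdots D_{k_{H-1}}f^p.
$$
A parent has greater height than its children. Hence $p$ copies of $T$ can be built from their roots by adding the rows in decreasing order of height. So $\Psi$ is a sum of forest polynomials, and $P_T^p$ is one of its terms.

Consider the scalar product $EP_{T'}(Z)\overline{P_{T''}(Z)}$ of two forest polynomials. By Wick's formula it is a sum over the bijections between the free legs of $T'$ and those of $T''$. Each term is the value $F_\gamma(B)$ of a diagram, so it is non-negative. It follows that $\|P_T^p\|\le\|\Psi\|$.

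The operator $D_{k_l}$ is applied to a homogeneous polynomial of degree at most $dp\,|\{v\colon h(v)>l\}|\le4dM$. The sum of these degrees is at most $dp\,h(T)$, and $\sum k_l=p(|T|-1)$. The Substitution estimate gives
$$
\|P_T(Z)\|_{2p}^p=\|P_T^p\|\le C^{p\,h(T)}M^{-p(|T|-1)}\|f(Z)\|_{2p}^p.
$$

Since $EZ\otimes Z=0$, property (W3) gives $f(Z)=d^{d/2}E(B(Z_1,\dots,Z_d)\mid Z)$ for $Z=d^{-1/2}\sum Z_j$. Separating real and imaginary parts, we get from (1.2) and (2.2) that $\|f(Z)\|_{2p}\le CM^{1/2}$. ∎

*The proof of the Main inequality.* The Schwarz inequality gives $F_\gamma(B)\le\alpha_1(B)^m\le1$. So bounded values of $M$ can be absorbed in the constant, and we may assume that $M$ is large.

Fix a forest $\mathcal F$ on the $m$ rows, with trees $T_1,\dots,T_\tau$. Let $\Sigma(\mathcal F)$ be the sum of $F_\gamma(B)$ over all diagrams that contain $\mathcal F$ and satisfy (a). These diagrams are exactly the pairings of the free legs in which no two legs of the same tree are paired. Therefore by (W1)
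$$
\Sigma(\mathcal F)=E\prod_{i=1}^\tau{:}P_{T_i}(G){:}\,.
$$

Apply Hölder's inequality with the exponents $m/|T_i|$. Then use (W4), where $G+iG'$ is distributed as $\sqrt2Z$. The numbers $p_i=\lceil m/|T_i|\rceil$ satisfy $p_i|T_i|\le4M$. So Lemma 6.1 gives
$$
\Sigma(\mathcal F)\le2^{dm/2}\prod_{i=1}^\tau\|P_{T_i}(Z)\|_{2p_i}\le C_1^{h(\mathcal F)}M^{\tau/2}M^{-(m-\tau)} \tag{6.2}
$$
with some $C_1=C_1(d)\ge1$.

Suppose that $\mathcal F$ satisfies (b) and (c). Then $M^{\tau/2}\le e^MM^{3r/4}$. For large $M$ we have $C_1^{(R+2)^4}\le M^{1/8}$, and hence $C_1^{h(\mathcal F)}\le C^MM^{r/8}$. Thus
$$
\Sigma(\mathcal F)\le C^MM^{7r/8}M^{-(m-\tau)}. \tag{6.3}
$$

A forest is determined by its roots and, for every other row, by its parent and the two legs that join them. So there are at most $2^m(d^2m)^{m-\tau}\le C^MM^{m-\tau}$ forests with $\tau$ trees.

All $F_\gamma(B)$ are non-negative. By Lemma 5.1 the left side of (2.3) is therefore at most the sum of $\Sigma(\mathcal F)$ over the forests that satisfy (b) and (c). Summing (6.3) over these forests and over $1\le\tau\le m$ gives (2.3). ∎

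This completes the proof of Theorems 1A and 1.

## 7. The proof of Theorem 2.

For a decoupled array, $F_\gamma$ vanishes unless every edge joins two legs $(v,j)$ and $(v',j)$ with the same $j$. Such a diagram is a sequence $\gamma=(\pi_1,\dots,\pi_d)$ of pairings of the rows. There are $K^d$ such sequences, where $K=(2M-1)!!$ and $(M/e)^M\le K\le(2M)^M$.

Take $d$ disjoint index sets of size $L$, and let the entries of $A$ on their product be independent centered normal variables with variance $L^{-d}$. For $\gamma=(\pi_1,\dots,\pi_d)$, the variable $F_\gamma(A)$ is a sum of $L^{dM}$ monomials of degree $m$ in these entries. The product of any two of them has non-negative expectation, and the square of each has expectation at least $L^{-2dM}$. Hence $EF_\gamma^2\ge L^{-dM}$.

By hypercontractivity, $\|F\|_4\le3^{m/2}\|F\|_2$ for a Gaussian polynomial $F$ of degree at most $m$ ([5], Chapter 5). Together with Hölder's inequality this gives $\|F_\gamma\|_q\ge c(q)^M\|F_\gamma\|_2$. Therefore
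$$
E\sum_\gamma|F_\gamma(A)|^q\ge c(d,q)^MM^{dM}L^{-qdM/2}. \tag{7.1}
$$

Put $\Lambda=\max_sL^{(s-1)/2}\alpha_s(A)$. For a partition $P$ with $s$ blocks, each array $v_r$ in the definition of $V(P,A)$ lies in a space of dimension at most $D=L^{d-s+1}$. Take $1/(2d)$-nets in the unit spheres of these spaces. Then $V(P,A)$ is at most twice the largest absolute value of at most $C^D$ normal variables with variance $L^{-d}$. Since $M\le L\le D$,
$$
\|V(P,A)\|_{4M}\le CL^{-d/2}(\sqrt D+\sqrt M)\le CL^{-(s-1)/2}.
$$
Consequently
$$
\|\Lambda\|_{4M}\le C. \tag{7.2}
$$

By (7.1) and (7.2) there is a realization of $A$ with $\Lambda>0$ for which
$$
\sum_\gamma|F_\gamma(A)|^q\ge c(d,q)^MM^{dM}L^{-qdM/2}\Lambda^{2qM}.
$$
The array $A/\Lambda$ has the required properties. ∎

## 8. The proof of Theorem 3.

We begin with the lower bound. Theorem 2 with $L=M$ gives the exponent $d(2-q)/2$. For the exponent 1, note that the random array of Section 7 has $E\alpha_1^2=1$. By (7.2) some realization of $A/\Lambda$ satisfies both (1.3) and $\alpha_1\ge c$. Each of the $K$ diagrams with $\pi_1=\dots=\pi_d$ then has the value $\alpha_1^{2M}\ge c^{2M}$.

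For the upper bound let $B$ be the array of Section 2, and define $X$ with real Gaussian vectors. Fix an integer $l\ge2/\varepsilon$. From now on the constants may depend on $l$. Since $\|X\|_{\rm op}^l\le|X^{(l)}|$, Lemma 3.2 gives
$$
(E|X|^m)^{1/m}\le C,\qquad (E\|X\|_{\rm op}^m)^{1/m}\le CM^{-1+1/l}. \tag{8.1}
$$
General estimates for the norms of such random matrices can be found in [1] and [2]. The simple bound (8.1) is enough here.

Fix $\pi_1$ and $\pi_2$. Their union consists of $u=u(\pi_1,\pi_2)$ cycles, with lengths $2k_1,\dots,2k_u$. By (2.1), Wick's formula, Hölder's inequality and (8.1)
$$
\sum_{\pi_3,\dots,\pi_d}F_\gamma(A)^2=E\prod_{i=1}^u{\rm Tr}\,(X^TX)^{k_i}\le E\big(|X|^{2u}\|X\|_{\rm op}^{m-2u}\big)\le C^MM^{2u-m+m/l}.
$$

We have $\sum_{\pi_2}M^{u(\pi_1,\pi_2)}=M(M+2)\cdots(3M-2)$, because both sides equal the $M$-th moment of a chi-square variable with $M$ degrees of freedom. This product is at most $(3M)^M$. So for each $\pi_1$
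$$
\sum_{\pi_2}\Big(\sum_{\pi_3,\dots,\pi_d}F_\gamma(A)^2\Big)^{1/2}\le C^MM^{M/l}. \tag{8.2}
$$
The same bound holds with any of $\pi_3,\dots,\pi_d$ in the role of $\pi_2$.

Now we use Blei's form [3] of the mixed norm inequality behind the theorem of Bohnenblust and Hille [4]. For every array $x$ with $k$ indices it states that
$$
\Big(\sum|x(i_1,\dots,i_k)|^{2k/(k+1)}\Big)^{(k+1)/(2k)}\le\prod_{j=1}^k\Big[\sum_{i_j}\Big(\sum_{i_t,\ t\ne j}x(i_1,\dots,i_k)^2\Big)^{1/2}\Big]^{1/k}.
$$
Take $k=d-1$ and put $q_0=2-2/d$. By (8.2), for each $\pi_1$
$$
\Big(\sum_{\pi_2,\dots,\pi_d}|F_\gamma(A)|^{q_0}\Big)^{1/q_0}\le C^MM^{M/l}.
$$

If $q\ge q_0$, the $\ell_q$ norm is at most the $\ell_{q_0}$ norm. If $q<q_0$, Hölder's inequality costs the factor $K^{(d-1)(1-q/q_0)}$ in the sum of the $q$-th powers, and this exponent equals $\theta-1$. Summing over the $K$ values of $\pi_1$, we get in both cases
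$$
\sum_\gamma|F_\gamma(A)|^q\le K^\theta C^MM^{qM/l}\le C^MM^{(\theta+\varepsilon)M}. \qquad∎
$$
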